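\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{Equivalence between Finite State Machines and Piecewise-Affine Recurrent Networks: Undecidability at Three Neurons and a Sharp Threshold for ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automaton extracted from a recurrent neural network language model (RNN-LM) can be certified only if the two can be compared. Marzouk and de la Higuera proved that equivalence between a ReLU RNN-LM and a deterministic probabilistic finite automaton (DPFA) is undecidable, and EXP-hard over a finite support. We strengthen both results and locate the boundary of decidability. (a) For \emph{every} continuous, non-affine, piecewise-affine activation with finitely many rational pieces, equivalence is undecidable for consistent RNN-LMs with \emph{three} hidden neurons. The alphabet, the DPFA and all parameters except the start embedding can be fixed. Over a finite support the problem is coNEXP-complete. (b) For ReLU, three is optimal. With two neurons, equivalence with a DPFA is decidable in polynomial time, and equivalence with any weighted automaton is decidable. The last result follows from a fact valid for all rational-valued activations: an RNN-LM that is equivalent to a weighted automaton is equivalent to a DPFA.
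\end{abstract}

\noindent\textbf{Keywords}: Recurrent Neural Networks, Weighted Automata, Equivalence, Decidability.

\section{Introduction}

A common way to explain a recurrent network is to replace it with a finite state machine. Extraction algorithms repeatedly ask whether their current automaton agrees with the network, and in practice they answer this question approximately \cite{WGY,Okudono}. Marzouk and de la Higuera \cite[Theorems 4.3 and 4.7]{MH} showed that no exact procedure exists for ReLU networks, and that the problem is EXP-hard when the length of the strings is bounded.

Their proofs use a network large enough to run a Turing machine. This leaves two natural ways of looking for a decidable case: bound the number of neurons, or change the activation. We settle the first for ReLU, and the second within the continuous piecewise-affine functions. Throughout, a piecewise-affine function has finitely many pieces, with rational coefficients and breakpoints. Our results are the following.
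\begin{itemize}
\item[(a)] \textbf{Three neurons.} Let $\sigma$ be continuous, piecewise affine and not affine. Examples are ReLU, leaky ReLU, hard tanh and the absolute value. Equivalence between a consistent three-neuron RNN-LM and a fixed DPFA with at most two states is undecidable (Theorem~\ref{thm:main}). Its finite-support version is coNEXP-complete (Theorem~\ref{thm:finite}). The lower bounds hold for a larger class of activations, which includes hard-swish.
\item[(b)] \textbf{Two neurons.} For ReLU networks with at most two neurons, equivalence with a DPFA is in P, and equivalence with a probabilistic or weighted automaton is decidable (Theorem~\ref{thm:two}). Here the alphabet and the automaton are part of the input.
\end{itemize}

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 proves (a), and Section 5 proves (b).

\section{Related works}

\subsection{Computational power of small RNNs}
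Siegelmann and Sontag \cite{SS} built a universal network of 886 saturated-linear neurons, storing stacks as digit expansions. Smaller universal networks have 25 neurons \cite{Indyk} or 40 neurons \cite{CS}. Lower counts have been published for other models. Nine high-order neurons suffice \cite{SM}, as do three analog neurons assisted by a network of binary ones \cite{Sima}. Reachability is also undecidable for neural controllers with three inputs and outputs \cite{SZ}. Recently, Bournez, Cohen and Wurm \cite{BCW} studied iterated ReLU networks of width three and four, and proved undecidability and NEXP-completeness results for reachability at width four. Each iteration there has a depth that grows with the simulated machine. Our bound of three counts all the hidden neurons of a single first-order layer.

We borrow the digit encoding from \cite{SS}. We also use the classical observation that a planar map, expanding in one direction and contracting in the other, pops one stack while pushing another \cite{Moore,KCG}. Those planar simulations choose among many affine pieces with different linear parts, whereas we have a single recurrent matrix. Our network therefore verifies a computation history supplied by its input. On a correct input, a change of slope of the activation is used at no more than three time steps, however long the computation is.

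\subsection{Comparing RNNs with automata}
Equivalence of weighted automata over $\Q$ is decidable in polynomial time \cite{Sch,Tzeng}. Chen et al.\ \cite[Theorem 12]{Chen} proved that equivalence of ReLU RNN-LMs is undecidable, by letting the output distribution change when a simulated machine halts. The reduction in \cite{MH} uses this device, and so does ours. Both earlier reductions rest on \cite{SS} and work over a one-letter alphabet. Ours needs a larger, though fixed, alphabet.

On the positive side, we know of no earlier decision procedure for two neurons. Two of our tools have precedents. Unit equations were applied to weighted automata by Bell and Smertnig \cite{BS}. Iterated linear programming was used to compute numerical invariants by Gawlitza and Seidl \cite{GS}.

\section{Definitions and Notations}

Let $\Sigma$ be a finite alphabet, $\varepsilon$ the empty string, and $\Sigma_\$=\Sigma\cup\{\$\}$, where $\$$ marks the start and the end of a string. We use the model of \cite{Chen,MH}, with the base-2 softmax of \cite{MH}.

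\begin{definition}
An RNN-LM $R$ with $N$ neurons and computable activation $\sigma:\Q\to\Q$ consists of $h^{(0)}\in\Q^N$, a matrix $W\in\Q^{N\times N}$, embeddings $b_a\in\Q^N$ for $a\in\Sigma_\$$, and output parameters $O\in\Q^{\Sigma_\$\times N}$ and $O'\in\Q^{\Sigma_\$}$. Its hidden states, logits and next-symbol probabilities are
\[
h(\varepsilon)=\sigma(Wh^{(0)}+b_\$),\qquad h(wa)=\sigma(Wh(w)+b_a),
\]
\[
\ell(w)=Oh(w)+O',\qquad p(a\mid w)=\frac{2^{\ell_a(w)}}{\sum_{b\in\Sigma_\$}2^{\ell_b(w)}}.
\]
With $P(\varepsilon)=1$ and $P(wa)=P(w)p(a\mid w)$, the weight of $w$ is $R(w)=P(w)p(\$\mid w)$.
\end{definition}

The model is \emph{consistent} if $\sum_wR(w)=1$. From $P(w)=R(w)+\sum_{a\in\Sigma}P(wa)$ we obtain
\begin{equation}\label{eq:mass}
\sum_{|w|=n}P(w)=1-\sum_{|w|<n}R(w),\qquad \sum_{u\in\Sigma^*}R(wu)\le P(w).
\end{equation}
If the stopping probabilities $p(\$\mid w)$ have a positive lower bound, the inequality is an equality, and in particular $R$ is consistent.

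Put $d_a(w)=\ell_a(w)-\ell_\$(w)$ and $Z(w)=1+\sum_{a\in\Sigma}2^{d_a(w)}$. Then
\begin{equation}\label{eq:rec}
R(\varepsilon)Z(\varepsilon)=1,\qquad R(wa)Z(wa)=R(w)\,2^{d_a(w)}.
\end{equation}

\noindent\textbf{Automata.} A weighted finite automaton (WFA) computes $\A(a_1\cdots a_n)=I^{\top}T_{a_1}\cdots T_{a_n}F$ for rational vectors $I,F$ and rational matrices $T_a$. It is probabilistic (a PFA) if $I$ is a probability distribution and, at each state, the final weight and the outgoing weights together form a probability distribution. A DPFA is a PFA with one initial state and at most one transition for each state and letter.

\medskip
\noindent\textbf{Problem.} Equivalence.\\
\textbf{Instance:} An RNN-LM $R$ and an automaton $\A$.\\
\textbf{Question:} Is $R(w)=\A(w)$ for all $w\in\Sigma^*$?
\medskip

Each $R(w)$ is an algebraic number that can be computed exactly. Non-equivalence is therefore recursively enumerable, that is, the problem lies in $\Pi^0_1$.

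\section{Computational results for RNN-LMs with three neurons}

\begin{definition}
An activation $\sigma$ is \emph{admissible} if
\begin{itemize}
\item for some $T>0$ it is affine on $(-\infty,-T]$ and on $[T,\infty)$, with slopes denoted $s_-$ and $s_+$, and
\item there are two intervals of positive length on which it is affine with different slopes.
\end{itemize}
\end{definition}

Every continuous piecewise-affine function that is not affine is admissible. So is every activation satisfying the first condition with $s_-\ne s_+$, such as hard-swish.

Replacing $\sigma(z)$ by $a\sigma(bz+c)+d$, with rational constants and $ab\neq0$, amounts to an affine change of the hidden state and of the parameters. We may thus assume that, for some rationals $\xi$ and $\theta\ne1$,
\begin{equation}\label{eq:pieces}
\sigma(z)=z\quad\text{and}\quad\sigma(\xi+z)=\sigma(\xi)+\theta z\qquad\text{for }|z|\le1,
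\end{equation}
and that one of the following cases holds:
\begin{itemize}
\item[(A)] $\sigma(z)=z$ for all $z\ge-1$, and $s_-=\theta\in[-1,1)$;
\item[(B)] $s_-=s_+\ne0$;
\item[(C)] $s_-=s_+=0$.
\end{itemize}
Indeed, if $s_-\neq s_+$, reflect so that $|s_+|\ge|s_-|$ and take the two pieces inside the two half-lines. Otherwise, centre and rescale a piece of non-zero slope. From now on, $T$ and $s_\pm$ refer to the normalized function. If $\sigma$ is constant on a half-line, then $s_-=0$.

Fix a rational $\alpha\ge2$ with $\alpha|1-\theta|>1+|\theta|$, and define the \emph{mixing matrix}
\begin{equation}\label{eq:mix}
\begin{pmatrix}m_{11}&m_{12}\\ m_{21}&m_{22}\end{pmatrix}
=\begin{pmatrix}\theta+\alpha(1-\theta)&(1-\alpha)(1-\theta)\\ \alpha(1-\theta)&1-\alpha(1-\theta)\end{pmatrix}.
\end{equation}
Its entries are non-zero, and $m_{11}-m_{22}=(2\alpha-1)(1-\theta)\neq0$. In case (A) we have $m_{11}>0>m_{22}$.

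The reduction has three steps. We express acceptance by comparing a word with a shifted copy of itself. We carry out this comparison on a restricted two-stack machine. We then simulate that machine with two neurons, and add a third to report success.

\subsection{Computations as shifted words}

Let $M$ be a nondeterministic Turing machine with inputs $x\in\{0,1\}^*$. Up to a polynomial slowdown, we assume that it has one tape, infinite to the left only, and that its initial state is not accepting. A configuration is written as a word in which the scanned symbol is tagged with the state. The initial configurations on $x$ are the words of $\square^*\iota x{\dashv}$, where $\iota$ is the blank $\square$ tagged with the initial state and $\dashv$ is the right end marker.

For a word $c=c_1\cdots c_n$ and $k\geq1$, put $c_j=\bot$ for $j>n$ and
\[
\pi_k(c)=(c_1,c_{1+2k})(c_2,c_{2+2k})\cdots(c_n,c_{n+2k}).
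\]
The next proposition is a form of the standard encoding of computation histories.

\begin{proposition}\label{prop:cert}
There are an alphabet $\Gamma$ and a regular language $L$ over $\Gamma\times(\Gamma\cup\{\bot\})$ with the following properties. Call $(c,k)$ a \emph{certificate} for $x$ if $c\in\Gamma^+\iota x{\dashv}$ and $\pi_k(c)\in L$.
\begin{enumerate}
\item Every word of $L$ ends with a letter $(a,\bot)$ and contains no letter $(a,a)$.
\item If $x$ has a certificate, then $M$ accepts $x$.
\item If $M$ accepts $x$ in $t$ steps, then $x$ has a certificate with $2k\le|c|\le(t+1)(t+|x|+4)$.
\end{enumerate}
\end{proposition}

\begin{proof}
View words over pairs as having two tracks, and let $\#$ be a new symbol. A word of $L_0$ begins with one or more blocks $\binom{\#C'}{\#C}$, where $C$ and $C'$ are configurations of equal length and $C$ yields $C'$ in one step. In the first block, $C'$ is accepting. The word ends with one block $\binom{\#C_0}{\bot\cdots\bot}$, where $C_0\in\square^*\iota\{0,1\}^*{\dashv}$. The one-step relation is checked locally, so $L_0$ is regular.

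Let $\Gamma$ consist of the configuration symbols, the symbol $\#$, and a primed copy of each. Let $L$ be the set of words that contain no letter $(a,a)$ and belong to $L_0$ once primes are erased. Property 1 is immediate.

For property 2, take a certificate with $|c|=n$ and erase the primes. The last block consists of the positions $j>n-2k$. It is not the whole word, so it has length $2k$. For $j\le n-2k$ we have $c_j=\#$ if and only if $c_{j+2k}=\#$. Hence all blocks have length $2k$, and the lower track of each block but the last is the upper track of the next. Read from right to left, the upper tracks form an accepting computation. Its input is $x$, because $c$ ends with $\iota x{\dashv}$.

For property 3, pad the configurations $C_0,\dots,C_t$ to a common length $2k-1\in\{t+|x|+2,\,t+|x|+3\}$. Take $c=\#C_t\cdots\#C_0$, and prime all symbols of $\#C_i$ when $i$ is odd.
\end{proof}

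\subsection{A two-stack machine with mixing}

A \emph{stack} is a sequence $u=(u_1,u_2,\dots)$ of rationals, called digits, that is eventually zero. Our machine has configurations $(q,u,v)$, where $q$ is a control state and $u,v$ are stacks. Some control states are declared \emph{mixing}. An instruction $(q,r,r',q')$ is \emph{enabled} if the state is $q$ and $u_1=r$. It removes the first digit of $u$, puts $r'$ in front of $v$, and moves to $q'$. If $q'$ is mixing, every column $(u_i,v_i)^\top$ is then multiplied by the matrix \eqref{eq:mix}.

\medskip
\noindent$\bullet$ \textbf{Construction of the digits.} Let $\flat$ be a padding symbol. Give the $i$-th symbol $a$ of $\Gamma\cup\{\flat\}$ the code $[a]=G^i$, and put $[\bot]=0$. For $a\in\Gamma\cup\{\flat\}$ and $b\in\Gamma\cup\{\bot\}$, define
\[
\langle a,b\rangle=m_{12}\bigl(m_{22}[a]+m_{11}[b]\bigr).
\]
Recall that $m_{11}$ and $m_{22}$ are distinct and non-zero. So if $a\ne b$, then $\langle a,b\rangle$, as a polynomial in $G$, is non-zero and differs from the polynomial of every other pair. We fix a positive integer $G$ at which these finitely many inequalities hold. For a word $c$, we write $[c]$ for the stack of its codes followed by zeros.

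\medskip
\noindent$\bullet$ \textbf{Construction of the machine.} Take a complete DFA for $(\{\flat\}\times(\Gamma\cup\{\bot\}))^*L$, with transition function $\delta$, whose initial state $\st{fold}$ has no incoming transition. Add the states $\st{guess}$, $\st{copy}$, $\st{shift}$, $\st{acc}$ and $\st{end}$. The mixing states are $\st{copy}$ and $\st{fold}$, together with $\st{end}$ if $s_-=1$. The initial configuration is $(\st{guess},0,[\iota x{\dashv}])$. The instructions are:
\begin{enumerate}
\item $(\st{guess},0,[a],q')$, for $a\in\Gamma$ and $q'\in\{\st{guess},\st{copy}\}$;
\item $(q,m_{12}[b],m_{22}[\flat],q')$, for $b\in\Gamma\cup\{\bot\}$, $q\in\{\st{copy},\st{shift}\}$ and $q'\in\{\st{shift},\st{fold}\}$;
\item $(q,\langle a,b\rangle,0,\delta(q,(a,b)))$, for every DFA state $q$ and every pair with $a\ne b$;
\item $(q,0,0,\st{acc})$, for every accepting DFA state $q$;
\item the \emph{test} $\tau=(\st{acc},0,0,\st{end})$.
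\end{enumerate}

\begin{proposition}\label{prop:machine}
Some run executes $\tau$ if and only if $x$ has a certificate. A certificate $(c,k)$ gives such a run of length at most $2|c|+2k$. Moreover, $\tau$ is enabled in every reachable configuration with state $\st{acc}$.
\end{proposition}

\begin{proof}
Instructions of type 1 choose an arbitrary word $c\in\Gamma^+\iota x{\dashv}$ and reach $(\st{copy},m_{12}[c],m_{22}[c])$. Let $n=|c|$ and put $c_j=\flat$ for $j\le0$. Next come $k\ge1$ instructions of type 2, where $k$ is arbitrary. Just before the mixing at $\st{fold}$, we have $u_i=m_{12}[c_{i+k}]$ and $v_i=m_{22}[c_{i-k}]$. After it, $u_i=\langle c_{i-k},c_{i+k}\rangle$. Thus $u$ lists the digits of $k$ pairs with first component $\flat$, then the digits of $\pi_k(c)$, then zeros.

If $\pi_k(c)\in L$, the machine can read these $n+k$ digits, move to $\st{acc}$ and execute $\tau$. The run has length $(n-|x|-2)+k+(n+k)+2\le 2n+2k$.

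Conversely, suppose that a run reaches $\st{acc}$. Each digit read by an instruction of type 3 determines its pair. So the machine has read the padding and a prefix of $\pi_k(c)$ that lies in $L$, and the next digit is zero. This prefix ends with a pair $(a,\bot)$. Any later pair of $\pi_k(c)$ would also have second component $\bot$, and hence a non-zero digit. The prefix is therefore all of $\pi_k(c)$. So $(c,k)$ is a certificate, and $u=0$ in state $\st{acc}$.
\end{proof}

A run mixes at most three times. Hence all digits that occur in instructions or in reachable configurations lie in a finite set $\Delta\ni0$ that does not depend on $x$. Multiplying all codes by a small positive rational changes nothing above, so we assume that $|r|\le1/(8\alpha)$ for all $r\in\Delta$.

\subsection{Simulation with two neurons}

The alphabet $\Sigma$ is the set of instructions. Equivalence concerns all strings, so we must also control the network after it reads an instruction that is not enabled.

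\medskip
\noindent$\bullet$ \textbf{Encoding of configurations.} On $\Q^2$ we use the coordinates
\[
e(h)=h_1+(\alpha-1)h_2,\qquad y(h)=h_1+\alpha h_2,
\]
with inverse $h_1=\alpha e+(1-\alpha)y$ and $h_2=y-e$. Put $\xi_q=\xi$ if $q$ is mixing, and $\xi_q=0$ otherwise. Each state $q$ receives a rational offset $\omega_q$, and $(e_q,y_q)$ denotes the coordinates of the point $(\omega_q,\sigma(\xi_q))$. The numbers $e_q+r$ with $r\in\Delta$ are called \emph{centres}. We choose the offsets so that distinct pairs $(q,r)$ have distinct centres, and so that:
\begin{itemize}
\item in case (A), all $\omega_q\ge0$, and $e_q+r>e_{\st{acc}}$ for all $q\ne\st{acc}$ and $r\in\Delta$;
\item in cases (B) and (C), all $\omega_q\in[0,\frac12]$;
\item in case (C), neither $e(\sigma(T),\sigma(-T))$ nor $e(\sigma(-T),\sigma(T))$ is a centre.
\end{itemize}
To do this, choose the offsets one at a time, starting with $\omega_{\st{acc}}$. Each choice has to avoid finitely many values and, in case (A), to be large enough.

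Let $B\geq2$ be an integer, which will be chosen last. Put $\val(u)=\sum_{i\ge1}u_iB^{1-i}$. For digits in $\Delta$ we have $|\val(u)|\le1/(4\alpha)$. The \emph{encoding} of $(q,u,v)$ is the point $h$ with
\[
e(h)=e_q+\val(u),\qquad y(h)=y_q+\val(v).
\]

\noindent$\bullet$ \textbf{Construction of the recurrence.} On the letter $(q,r,r',q')$, the point $h$ moves to $(\sigma(z_1),\sigma(z_2))$, where
\begin{align}
X&=B\bigl(e(h)-e_q-r\bigr), & Y&=r'+\bigl(y(h)-y_q\bigr)/B,\label{eq:XY}\\
z_1&=\omega_{q'}+\alpha X+(1-\alpha)Y, & z_2&=\xi_{q'}+Y-X.\label{eq:z}
\end{align}
The linear part of $h\mapsto(z_1,z_2)$ does not depend on the letter. This is therefore a first-order recurrence $h\mapsto\sigma(Wh+b_a)$.

\begin{proposition}\label{prop:step}
If $h$ encodes a reachable configuration and the letter read is enabled, then the next point encodes the next configuration. In that case $|z_2-\xi_{q'}|\le\frac12$.
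\end{proposition}

\begin{proof}
By \eqref{eq:XY}, $X$ and $Y$ are the values of the two stacks after the pop and the push. So $\zeta_1=\alpha X+(1-\alpha)Y$ and $\zeta_2=Y-X$ both lie in $[-\frac12,\frac12]$, and $\sigma(z_1)=\omega_{q'}+\zeta_1$.

If $q'$ is not mixing, the new point is $(\omega_{q'},0)+(\zeta_1,\zeta_2)$, and $(\zeta_1,\zeta_2)$ has coordinates $(X,Y)$. If $q'$ is mixing, then by \eqref{eq:pieces} the new point is $(\omega_{q'},\sigma(\xi))+(\zeta_1,\theta\zeta_2)$. The coordinates of $(\zeta_1,\theta\zeta_2)$ are $(m_{11}X+m_{12}Y,\ m_{21}X+m_{22}Y)$. Since $\val$ is linear, these are the values of the mixed stacks.
\end{proof}

Call a string \emph{legal} if it is a run of the machine from its initial configuration. The next proposition shows that the network never recovers from an illegal letter.

\begin{proposition}\label{prop:lost}
There is a choice of $B$, independent of $x$, with the following property. Start from the encoding of the initial configuration and read a string that is not legal. Then $|z_2|\ge T+1$ at the last step. In case (A), if the last letter is $\tau$, then $z_2\le-T-1$.
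\end{proposition}

\begin{proof}
For $\Lambda\ge1$, call $(X,Y)$ \emph{steep} if $|X|\ge\Lambda(1+|Y|)$. Let $D$ be the set of points $(\sigma(z_1),\sigma(z_2))$ obtained through \eqref{eq:z} from a steep pair and any state $q'$. This set does not depend on $B$. The constants in the $O(\cdot)$ terms below depend on none of $\Lambda$, $B$ and $x$.

\emph{Step 1: points of $D$ are far from all centres.} For a steep pair,
\[
z_1=X\bigl(\alpha+O(1/\Lambda)\bigr),\qquad z_2=-X\bigl(1+O(1/\Lambda)\bigr),\qquad |X|\ge\Lambda.
\]
For large $\Lambda$ it follows that $|z_1|,|z_2|\ge T+1$, that $z_1$ has the sign of $X$, and that $z_2$ has the opposite sign. The resulting point $h\in D$ thus satisfies, for every centre $\gamma$,
\[
e(h)-\gamma=|X|\bigl(k_\pm+O(1/\Lambda)\bigr),\qquad 1+|y(h)|=O(|X|),
\]
where $\pm$ is the sign of $X$ and
\[
k_+=\alpha s_++(1-\alpha)s_-,\qquad k_-=-\alpha s_--(1-\alpha)s_+.
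\]
In case (A), $k_+=m_{11}>0$ and $k_-=-m_{22}>0$. In case (B), $k_\pm=\pm s_+\ne0$. In case (C), $D$ contains only $(\sigma(T),\sigma(-T))$ and $(\sigma(-T),\sigma(T))$, whose $e$-coordinates are not centres. In every case we can therefore fix $\Lambda$, and then $\eta>0$, so that
\begin{equation}\label{eq:far}
|e(h)-\gamma|\ge\eta\bigl(1+|y(h)|\bigr)
\end{equation}
for all $h\in D$ and all centres $\gamma$. In case (A) we also have $e(h)>\gamma$.

\emph{Step 2: encodings are far from all centres but their own.} Let $g>0$ be the least distance between two centres, and let $K=2+\max_q|y_q|$. The encoding $h$ of a reachable configuration $(q,u,v)$ satisfies $|e(h)-e_q-u_1|\le1/B$ and $1+|y(h)|\le K$. Decrease $\eta$ so that $\eta\le g/(2K)$. Then, for $B\ge2/g$, inequality \eqref{eq:far} holds for this $h$ and every centre $\gamma\ne e_q+u_1$. In case (A) we also have $e(h)>e_{\st{acc}}$ whenever $q\ne\st{acc}$.

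\emph{Step 3: choice of $B$.} Fix $B\ge\max(2,\,2/g,\,K\Lambda/\eta)$. Suppose that the letter $(q,r,r',q')$ is read at a point $h$ that satisfies \eqref{eq:far} for $\gamma=e_q+r$. By \eqref{eq:XY},
\[
|X|\ge B\eta\bigl(1+|y(h)|\bigr)\ge\Lambda K\bigl(1+|y(h)|\bigr)\ge\Lambda(1+|Y|).
\]
So $(X,Y)$ is steep and the next point lies in $D$. By Proposition~\ref{prop:step} and Step 2, this applies to the first letter that is not enabled. By Step 1, it then applies to every later letter. Hence $|z_2|\ge T+1$ at the last step.

Finally, suppose that we are in case (A) and the last letter is $\tau$. The preceding point either lies in $D$ or encodes a configuration in which $\tau$ is not enabled. In the second situation its state is not $\st{acc}$, by Proposition~\ref{prop:machine}. In both situations $e(h)>e_{\st{acc}}$, so $X>0$ and $z_2<0$.
\end{proof}

\subsection{The equivalence problem}

\begin{theorem}\label{thm:main}
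Let $\sigma$ be admissible and let $M$ be a nondeterministic Turing machine. There are an alphabet $\Sigma$, a DPFA $\A$ with at most two states, and consistent three-neuron RNN-LMs $R_x$, for $x\in\{0,1\}^*$, with activation $\sigma$, such that:
\begin{enumerate}
\item $R_x$ is computable from $x$ in polynomial time, and only its start embedding $b_\$$ depends on $x$;
\item if $M$ does not accept $x$, then $R_x$ and $\A$ are equivalent;
\item if $M$ accepts $x$ in $t$ steps, then they differ on a string of length polynomial in $t+|x|$.
\end{enumerate}
If $\sigma$ is constant on a half-line, then $\A$ has one state. In particular, for every admissible $\sigma$, equivalence between consistent three-neuron RNN-LMs and DPFAs, PFAs or WFAs is $\Pi^0_1$-complete, and hence undecidable.
\end{theorem}

\begin{proof}
Add to the two neurons above a third one, whose pre-activation is $z_3=z_2+\frac12$ on the letter $\tau$ and $z_3=z_2$ on every other letter. Its value is not fed back. Put $h^{(0)}=0$ and
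\[
b_\$=\bigl(\omega_{\st{guess}}+(1-\alpha)\nu,\ \nu,\ \nu\bigr),\qquad \nu=\val([\iota x{\dashv}]).
\]
The first two coordinates of $h(\varepsilon)$ then encode the initial configuration, and item 1 holds. By Propositions~\ref{prop:step} and~\ref{prop:lost} and by \eqref{eq:pieces},
\[
2\bigl(h_3(w)-h_2(w)\bigr)=
\begin{cases}
0&\text{if $w$ does not end with $\tau$,}\\
s_-&\text{if $w$ ends with $\tau$ and is not legal,}\\
s^*&\text{if $w$ ends with $\tau$ and is legal.}
\end{cases}
\]
Here $s^*=\theta$ if $\st{end}$ is mixing, and $s^*=1$ otherwise. We declared $\st{end}$ mixing exactly when $s_-=1$, so $s^*\ne s_-$.

Let $J$ be a positive integer such that $Js_-$ is an integer. Define the logits by $\ell_\$=2J(h_3-h_2)$ and $\ell_a=0$ for $a\in\Sigma$. The stopping probability takes at most three values, all positive, so $R_x$ is consistent.

The automaton $\A$ remembers whether the last letter was $\tau$. If it was, $\A$ uses the softmax distribution with $\ell_\$=Js_-$ and all other logits zero. Otherwise, and initially, it uses the uniform distribution on $\Sigma_\$$. These probabilities are rational, and one state suffices when $s_-=0$.

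If $M$ does not accept $x$, no legal string ends with $\tau$, by Propositions~\ref{prop:cert} and~\ref{prop:machine}. Then $R_x$ and $\A$ have the same next-symbol distribution after every string, which gives item 2. If $M$ accepts $x$ in $t$ steps, the same propositions give a legal string $w$ of polynomial length that ends with $\tau$ and contains no other $\tau$. The distributions agree after every proper prefix of $w$, and the stopping probabilities after $w$ differ. Hence $R_x(w)\ne\A(w)$, which gives item 3.

For the last assertion, let $M$ accept a $\Sigma^0_1$-complete set.
\end{proof}

\subsection{The equivalence problem over a finite support}

\noindent\textbf{Problem.} EQ-Finite.\\
\textbf{Instance:} An RNN-LM $R$, an automaton $\A$, and an integer $m$ written in binary.\\
\textbf{Question:} Is $R(w)=\A(w)$ for all $w$ with $|w|\le m$?
\medskip

The upper bound needs an arithmetic observation, which we use again in Section 5.

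\begin{proposition}\label{prop:int}
If $R(v)$ is rational for every prefix $v$ of $w$, then $d_a(v)$ is an integer for every such prefix and every letter $a$.
\end{proposition}

\begin{proof}
Suppose the claim holds for the proper prefixes of $v$. By \eqref{eq:rec}, $Z(v)$ is rational. Let $n$ be a common denominator of the numbers $d_a(v)$. The numbers $2^{j/n}$, for $0\le j<n$, are linearly independent over $\Q$, because $t^n-2$ is irreducible. Each term of $Z(v)$ is a positive rational multiple of one of them. No cancellation is possible, so only $j=0$ occurs.
\end{proof}

\begin{theorem}\label{thm:finite}
For every admissible $\sigma$, EQ-Finite is coNEXP-hard, even for consistent three-neuron RNN-LMs and a fixed DPFA. If $\sigma$ is also piecewise affine, EQ-Finite is coNEXP-complete for DPFAs, PFAs and WFAs, whether the number of neurons is three or unrestricted.
\end{theorem}

\begin{proof}
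For hardness, apply Theorem~\ref{thm:main} to an exponential-time machine accepting a NEXP-complete language. The length bound of item 3 has polynomially many bits, and we take it as $m$.

For membership, we show that disagreement is in NEXP. Guess $w$ with $|w|\le m$, and compute $h(v)$, $d_a(v)$ and $\A(v)$ for all its prefixes $v$. Since $\sigma$ is piecewise affine, these rationals have bit length polynomial in $m$ and the size of the instance. By \eqref{eq:rec} and Proposition~\ref{prop:int}, the models agree on all prefixes of $w$ if and only if all the $d_a(v)$ are integers and
\[
\A(\varepsilon)Z(\varepsilon)=1,\qquad \A(va)Z(va)=\A(v)2^{d_a(v)}\quad\text{for every prefix $va$ of $w$.}
\]
After clearing denominators, each equation reads $\sum_ic_i2^{n_i}=0$, with integers $c_i$ and $n_1\le n_2\le\cdots$. We test it without expanding the powers. Discard the terms with $c_i=0$. The equation holds if no term remains, and fails if exactly one remains. Otherwise it can hold only if $2^{n_2-n_1}$ divides $c_1$. In that case, add the quotient to $c_2$, delete the first term, and repeat. This takes time polynomial in the bit lengths of the $c_i$ and $n_i$.
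\end{proof}

\section{Computational results for RNN-LMs with two neurons}

We first reduce equivalence to a linear condition on the hidden states. This reduction holds for every activation $\sigma:\Q\to\Q$ and any number of neurons. We then decide the condition for two ReLU neurons.

\subsection{From weighted automata to linear constraints}

We use the following finiteness theorem for unit equations.

\begin{theorem}[\cite{ESS}]\label{thm:unit}
Let $U$ be a finitely generated subgroup of $\Q^\times$ and let $n\ge1$. The equation $x_1+\dots+x_n=1$ has finitely many solutions in $U^n$ for which no non-empty subsum vanishes.
\end{theorem}

\begin{proposition}\label{prop:wfa}
If an RNN-LM $R$ is equivalent to a WFA, then it is equivalent to a DPFA. Consequently, for any class of RNN-LMs, if equivalence with DPFAs is decidable then so is equivalence with WFAs.
\end{proposition}

\begin{proof}
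Suppose that $R$ is equivalent to $\A$. Let $n$ be an even common denominator of the weights of $\A$, so that every $R(w)$ lies in the ring $\mathbb{Z}[1/n]$. By Proposition~\ref{prop:int}, every $d_a(w)$ is an integer, so $Z(w)$ lies in this ring too. By \eqref{eq:rec}, $R(w)\prod_vZ(v)$ is an integer power of $2$, where $v$ ranges over all prefixes of $w$. Hence $Z(w)$ is a unit of $\mathbb{Z}[1/n]$, and so is $p(a\mid w)$ for each $a\in\Sigma_\$$.

The group of units is finitely generated, and the numbers $p(a\mid w)$ are positive with sum $1$. By Theorem~\ref{thm:unit}, only finitely many distributions $p(\cdot\mid w)$ occur. In particular, the stopping probabilities have a positive lower bound. So $R_w(u)=R(wu)/P(w)$ is a probability distribution on $\Sigma^*$.

The functions $R_w$ lie in the finite-dimensional space spanned by the functions $u\mapsto\A(wu)$. They are therefore determined by their values on some finite set of strings. For fixed $u$, the value $R_w(u)$ is a product of $|u|+1$ next-symbol probabilities, so it has finitely many possibilities. It follows that there are finitely many functions $R_w$.

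Take these functions as states, with initial state $R_\varepsilon$. The state $R_w$ stops with probability $R_w(\varepsilon)=p(\$\mid w)$. It reads $a$ with probability $\sum_uR_w(au)=p(a\mid w)$, and moves to $R_{wa}$, which is the function $u\mapsto R_w(au)/p(a\mid w)$. These data depend only on the function $R_w$, and the probabilities are rational. They define a DPFA equivalent to $R$.

For the second assertion, given $R$ and $\A$, run two searches in parallel. One looks for a string on which they differ. The other looks for a DPFA $\A'$ equivalent to $\A$, which is a decidable property of $\A'$ \cite{Sch,Tzeng}. By the first assertion, one of the searches ends. If the second ends first, compare $R$ with $\A'$.
\end{proof}

\begin{proposition}\label{prop:linear}
Given an RNN-LM $R$ and a DPFA $\A$, one can in polynomial time either conclude that they are not equivalent, or compute a complete DFA with all states reachable, a rational matrix $C$ and rational vectors $v_q$ such that equivalence holds if and only if
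\begin{equation}\label{eq:lin}
Ch(w)=v_{q(w)}\quad\text{for all }w\in\Sigma^*.
\end{equation}
Here $q(w)$ is the state of the DFA after reading $w$.
\end{proposition}

\begin{proof}
Keep the part of $\A$ that is reachable by transitions of positive weight. Since $R$ is positive everywhere, we reject unless each state $q$ has a distribution $p_q$ that is positive on all of $\Sigma_\$$. Let $P_\A(w)$ be the product of the transition probabilities along $w$. Then $P_\A(w)=\sum_u\A(wu)$.

Suppose the models are equivalent. By \eqref{eq:mass}, we have $P_\A(w)\le P(w)$, and both sides have the same sum over $\Sigma^n$ for each $n$. Hence $P_\A=P$, and so $p(\cdot\mid w)=p_{q(w)}$ for all $w$. Conversely, this last condition implies equivalence.

The condition says that $2^{d_a(w)}=p_{q(w)}(a)/p_{q(w)}(\$)$ for all $w$ and $a$. As $d_a(w)$ is rational, we reject unless each of these ratios is an integer power of $2$. Taking logarithms gives \eqref{eq:lin}.
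\end{proof}

\begin{corollary}
Let $\sigma$ be continuous and piecewise affine. Equivalence between RNN-LMs with activation $\sigma$ and WFAs is decidable if and only if $\sigma$ is affine.
\end{corollary}

\begin{proof}
If $\sigma$ is affine, each coordinate of $Ch(w)-v_{q(w)}$ is computed by a WFA, so \eqref{eq:lin} is decidable and Proposition~\ref{prop:wfa} applies. Otherwise, use Theorem~\ref{thm:main}.
\end{proof}

\subsection{Interval constraints on one ReLU neuron}

Consider a finite directed multigraph with vertex set $Q$, in which every vertex is reachable from a root $q_0$. Each edge $j$ carries a map $f_j(x)=\ReLU(\lambda x+\beta_j)$, where $\lambda,\beta_j\in\Q$ and $\lambda$ is the same for all edges. Given $x_0\in\Q$, let $X_q$ be the set of values obtained from $x_0$ along the paths from $q_0$ to $q$.

\begin{proposition}\label{prop:interval}
Given closed intervals $I_q$ with rational or infinite endpoints, one can decide in polynomial time whether $X_q\subseteq I_q$ for all $q$.
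\end{proposition}

\begin{proof}
If $\lambda=0$, the sets $X_q$ can be listed. If some $I_q$ is empty, the answer is no. Otherwise let $\rho=|\lambda|>0$, and let $s$ be the sign of $\lambda$.

\emph{Reduction to upper bounds.} Build a graph on $Q\times\{+,-\}$. An edge $j$ from $q$ to $q'$ gives an edge $(q,s)\to(q',+)$ with the map $x\mapsto\rho x+\beta_j$, and an edge $(q,-s)\to(q',-)$ with the map $x\mapsto\rho x-\beta_j$. A \emph{free run} starts at a vertex with some value and applies these maps along a path. A \emph{capped run} also replaces the value $x$ by $\min(0,x)$ each time it enters a negative vertex. All these operations are non-decreasing. A run \emph{fails} if it ends at $(q,\pm)$ with a value above the bound $\sup(\pm I_q)$.

The \emph{sources} are $(q_0,\pm)$ with value $\pm x_0$, and $(q',+)$ with value $0$ for every $q'$ that has an incoming edge. We have $\ReLU(z)=\max(0,z)$ and $-\ReLU(z)=\min(0,-z)$. By induction on the length, every element of $\pm X_q$ is the final value of a capped run from a source to $(q,\pm)$. Likewise, every such final value is at most some element of $\pm X_q$. It therefore suffices to decide whether a capped run from a source fails.

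\emph{Testing free runs.} For a set $V$ of negative vertices, a \emph{$V$-run} is a free run that enters no negative vertex outside $V$. We can test in polynomial time whether some $V$-run from a given vertex and value $x$ fails. Start from a fresh copy of that vertex, with the same bound and outgoing edges, and delete the other negative vertices outside $V$. Then delete the vertices that are unreachable from the start or cannot reach a finite bound. If nothing remains, no run fails.

Otherwise, introduce a variable $\mu_v$ for each remaining vertex. Require that $\mu_{\mathrm{start}}\ge x$, that $\mu_{v'}\ge\rho\mu_v+\beta$ for each edge $v\to v'$ with additive constant $\beta$, and that each $\mu_v$ is at most the bound of $v$. A solution of this linear program dominates all runs, so none fails. Conversely, if no run fails, the suprema of the values at the remaining vertices are finite, because $\rho>0$ and each vertex reaches a finite bound. These suprema form a solution.

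\emph{Removing the caps.} Call a negative vertex \emph{bad} if some capped run starting there with value $0$ fails. We use two facts.
\begin{itemize}
\item Suppose that all vertices of $V$ are bad and that a $V$-run fails. Then some capped run with the same start fails. Indeed, either no cap changes the value along this run, or the first cap that does leaves the value $0$ at a bad vertex.
\item Suppose that a capped run of length $l$ fails. By monotonicity, the free run along the same path fails. Also, every negative vertex that it enters has a failing capped run from the value $0$ of length less than $l$.
\end{itemize}
Put $V_0=\emptyset$, and let $V_{i+1}$ be the set of negative vertices from which some $V_i$-run with initial value $0$ fails. This sequence is increasing, so it stabilizes within $|Q|$ rounds. By the first fact, it contains only bad vertices. By the second fact and induction, $V_{i+1}$ contains every negative vertex with a failing capped run from $0$ of length at most $i$. Its limit $V$ is thus the set of bad vertices. By both facts, a capped run from a source fails if and only if some $V$-run from a source fails, which we can test.
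\end{proof}

\subsection{The equivalence problem for two ReLU neurons}

\begin{theorem}\label{thm:two}
For ReLU RNN-LMs with at most two neurons, equivalence with a DPFA is decidable in polynomial time, and equivalence with a PFA or a WFA is decidable. Hence three is the least number of ReLU neurons for which equivalence is undecidable.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:wfa} and~\ref{prop:linear}, it suffices to decide \eqref{eq:lin} in polynomial time. Adding an unused neuron if necessary, assume that $N=2$. Reject if some system $Ch=v_q$ has no solution. If $C$ has rank $0$, nothing remains to be checked. If it has rank $2$, each state $q$ determines a single hidden vector, and we check these vectors against $h(\varepsilon)$ and each transition.

Suppose that $C$ has rank $1$. After possibly exchanging the neurons, \eqref{eq:lin} reads
\[
h_2(w)=\kappa h_1(w)+o_{q(w)}
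\]
for some rationals $\kappa$ and $o_q$. We check this for $w=\varepsilon$ and put $x_0=h_1(\varepsilon)$. Let $(\lambda,\lambda')^\top=W(1,\kappa)^\top$. A transition $j$ from $q$ to $q'$ sends the point $(x,\kappa x+o_q)$ to $(\ReLU(\lambda x+\beta_j),\ReLU(\lambda'x+\beta'_j))$, for suitable constants $\beta_j$ and $\beta'_j$. Define $f_j$ and $X_q$ as in Section 5.2, and let
\[
\varphi_j(x)=\ReLU(\lambda'x+\beta_j')-\kappa\ReLU(\lambda x+\beta_j),\qquad S_j=\{x:\varphi_j(x)=o_{q'}\}.
\]
By induction on $|w|$, condition \eqref{eq:lin} holds if and only if
\begin{equation}\label{eq:safe}
X_q\subseteq S_j\quad\text{for every state $q$ and every transition $j$ leaving $q$.}
\end{equation}
Each $\varphi_j$ has at most two breakpoints, so $S_j$ can be computed in polynomial time. There are three cases.

\emph{Case 1: $\kappa\lambda\ne0$ and $\lambda'\ne\kappa\lambda$.} On the half-line where $f_j>0$, the function $\varphi_j$ has at most two pieces. Their possible slopes, $-\kappa\lambda$ and $\lambda'-\kappa\lambda$, are non-zero. So $f_j(S_j)$ contains at most two positive values, and possibly $0$. Explore the reachable pairs $(q,x)$, testing $x\in S_j$ before following $j$. At most $1+3|Q||\Sigma|$ pairs are generated before a test fails or the exploration ends. Each value results from polynomially many maps $f_j$, so it has polynomial bit length.

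\emph{Case 2: $\kappa\lambda=0$, or $\lambda'=\kappa\lambda$ and $\kappa>0$.} Here $\varphi_j$ is either one ReLU plus a constant, or the difference of two translates of the same ReLU. It is therefore monotone, and $S_j$ is a closed interval, possibly empty. Apply Proposition~\ref{prop:interval}, with $I_q$ the intersection of the sets $S_j$ over the transitions leaving $q$.

\emph{Case 3: $\lambda\ne0$, $\lambda'=\kappa\lambda$ and $\kappa<0$.} With $t=\lambda x+\beta_j$, we have $\varphi_j=|\kappa|\bigl(\ReLU(t)+\ReLU(\gamma_j-t)\bigr)$ for some constant $\gamma_j$. This function of $t$ is constant on the segment between $0$ and $\gamma_j$, and increases strictly as $t$ moves away from that segment. So $S_j$ is empty, or corresponds to that segment, or has two points. In each case, $f_j$ is injective or constant on $S_j$.

We perform two tests. First, we use Proposition~\ref{prop:interval} to check that $X_q$ lies in the convex hull of $S_j$ for every $j$ leaving $q$. Second, we explore the reachable pairs from $(q_0,x_0)$, but discard a new value at $q$ once three values have been kept there. This yields sets $Y_q\subseteq X_q$ with $|Y_q|\le3$, and $f_j(Y_q)\subseteq Y_{q'}$ whenever $j$ leads from $q$ to a state $q'$ with $|Y_{q'}|\le2$. We check that $Y_q\subseteq S_j$ for every $j$ leaving $q$. Both tests take polynomial time, and both are necessary for \eqref{eq:safe}.

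Suppose that both succeed. If $|Y_q|=3$, then $S_j$ is an interval for every $j$ leaving $q$, so \eqref{eq:safe} holds at $q$ by the first test. It remains to show that $X_{q'}=Y_{q'}$ whenever $|Y_{q'}|\le2$. We use induction on the length of a path, starting from $x_0\in Y_{q_0}$. Let the path reach $x$ at $q$ and then follow $j$ to such a state $q'$.
\begin{itemize}
\item If $|Y_q|\le2$, then $x\in Y_q$ by induction, so $f_j(x)\in Y_{q'}$.
\item If $|Y_q|=3$, then $f_j$ maps three points of $S_j$ into $Y_{q'}$. It is not injective on $S_j$, so it is constant there. Since $x\in S_j$, again $f_j(x)\in Y_{q'}$.
\end{itemize}
This proves \eqref{eq:safe}. The last assertion of the theorem follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and perspectives}

Equivalence between ReLU RNN-LMs and finite state machines is decidable with two neurons and undecidable with three. The undecidability holds, still with three neurons, for every non-affine continuous piecewise-affine activation. For all these activations, bounding the length of the strings makes the problem coNEXP-complete.

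Several questions remain. We proved that three is optimal only for ReLU. Is the two-neuron problem decidable for every piecewise-affine activation? Our reduction uses a large fixed alphabet. What is the threshold over one or two letters? Finally, Proposition~\ref{prop:wfa} gives no complexity bound. Can a two-neuron ReLU model be compared with a WFA in polynomial time?

\end{document}
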